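# Contaminated Multi-task Learning with Heterogeneous Covariances: Computational Limits and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an $\epsilon$ fraction of $K$ tasks, each with $n$ observations in dimension $d$, is adversarially contaminated. The minimax cost of contamination is $\epsilon/\sqrt n$. The guarantee for the efficient estimator of Tian, Li and Avella Medina (2026) contains the additional error $\frac{\epsilon}{\sqrt n}[(d/n)^{1/4}+(d/n)^{1/2}]$. We determine how much of this excess can be removed.

A polynomial-time estimator removes the second term under the same distributional assumptions. The first term cannot be uniformly improved by any power of $d$, either by statistical query algorithms or by low-degree tests. The obstruction is variation of the covariance across clean tasks. It appears for polynomially small $\epsilon$, even when these tasks are Gaussian, share one mean, and have covariances within $d^{-100}$ of the identity.

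In these computational models, the region where the minimax rate is efficiently attainable uniformly in $\epsilon$ is $n\gtrsim\min\{d,(\epsilon^2K)^2/d\}$. Limiting the number of tasks produces infinitely many sharp thresholds. If $K=d^\kappa$, with $m-1<\kappa\le m$ and $m$ even, the critical task size is $d^{1-1/m}$. The upper bounds extend to global and personalized gradient estimation in empirical risk minimization.

## 1 Introduction

A learner who pools data from many sources has to allow for sources that are corrupted and for honest sources that differ from one another. The second kind of variation is usually measured through task parameters or population gradients. Differences between noise covariances receive less attention, because they do not change the minimax rate as long as the covariances are bounded. We show that they can change the rate available to efficient algorithms by a polynomial factor.

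### 1.1 Problem setup

We use the sub-Gaussian mean model of [TLA26, Section 3.5.1], and treat general losses in Section 3.4. There are $K$ independent tasks. Task $k$ holds $n\ge2$ i.i.d. vectors $x_i^{(k)}\in\mathbb R^d$, with mean $\theta^{(k)*}$ and unknown covariance $\Sigma^{(k)}$. The target is $\theta^*=K^{-1}\sum_k\theta^{(k)*}$. We assume

$$
\mathbb E\exp\langle t,x_i^{(k)}-\theta^{(k)*}\rangle\le e^{\|t\|^2}\quad(t\in\mathbb R^d),\qquad \frac1K\sum_k\|\theta^{(k)*}-\theta^*\|^2\le h^2. \tag{1}
$$

An adversary sees all the data and replaces at most $\epsilon K$ entire tasks. We write $S$ for the set of untouched tasks. A tilde marks a quantity computed from the observed data. Put

$$
N=\epsilon^2K,\qquad \mathcal R^*=\sqrt{\frac d{nK}}+\frac\epsilon{\sqrt n}+\sqrt\epsilon\,h .
$$

Up to logarithms, $\mathcal R^*$ is the minimax rate. The lower bound is [TLA26, Theorem 5], and an exponential-time estimator attains it (Remark 3).

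### 1.2 A remaining dimension gap

The efficient guarantee in [TLA26, Corollary 1] is

$$
\tilde O\Big(\mathcal R^*+\frac\epsilon{\sqrt n}\Big[\Big(\frac dn\Big)^{1/4}+\Big(\frac dn\Big)^{1/2}\Big]\Big). \tag{2}
$$

It matches $\mathcal R^*$ when $n\gtrsim\min\{d,N\}$, the region shaded in Figure 1 of that paper.

Both extra terms come from estimating the covariance of a single task from its own $n$ observations. Only the average covariance is needed, so one might expect both terms to disappear once there are enough tasks. This does happen for Gaussian tasks with a common covariance (Remark 1). Model (1) does not assume a common covariance, and there the answer is different.

### 1.3 Our contributions

**(i) A barrier caused by heterogeneous covariances.** For every even $m$, Theorem 1 constructs a hard instance with Gaussian clean tasks and $h=0$. Taking $m$ large shows that the term $\frac\epsilon{\sqrt n}(d/n)^{1/4}$ is necessary, up to $d^{-\gamma}$ for any fixed $\gamma>0$. This holds however large a power of $d$ the quantity $N$ is, provided $\epsilon$ is a small enough power of $d$.

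**(ii) A matching algorithm.** Theorem 2 removes the term $(d/n)^{1/2}$ from (2). The estimator needs $\epsilon$, but needs neither $h$ nor a filtering threshold. The two theorems identify the optimality region in the coordinates $(n,d,N)$ as $n\gtrsim\min\{d,N^2/d\}$.

**(iii) A sequence of sharp thresholds.** For given $K=d^\kappa$, call the smallest $n$ at which $\mathcal R^*$ is efficiently attainable for every $\epsilon\le1/25$ the *critical task size*. Corollary 3 gives the following values, up to $d^{o(1)}$.

| Exponent $\kappa$ | $(1,2]$ | $(3,4]$ | $(5,6]$ | $(m-1,m]$, $m$ even |
|---|---|---|---|---|
| Task size required by (2) | $d$ | $d$ | $d$ | $d$ |
| Critical task size | $d^{1/2}$ | $d^{3/4}$ | $d^{5/6}$ | $d^{1-1/m}$ |

The lower bounds are unconditional theorems about statistical queries and low-degree tests. For general polynomial-time algorithms they are evidence, not proof.

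### 1.4 Related works

**Contaminated tasks and batches.** The closest work is [TLA26]. We take from it the model and the plan of first estimating the average covariance from within-task variation. Earlier efficient Byzantine-robust methods have contamination error $\epsilon\sqrt{d/n}$ [YCRB18] or $\sqrt{\epsilon/n}$ [ZWP+23]. Untrusted batches of discrete data were studied in [QV18, CLM20], and [KMM+26] prove a statistical query gap of logarithmic size for them. Univariate minimax rates under batch contamination and privacy appear in [NBY26].

**Lower bounds with one observation per task.** Matching moments along a hidden direction is the method of [DKS17]. For Gaussians with unknown covariance, it gives barriers at quadratic sample size [DKS19, DHPT24b]. Higher-order barriers are known for sub-Gaussian inliers, whose density can be perturbed to cancel the moments of the outliers [DKK+22]. Our clean tasks are exactly Gaussian, and we must match the joint moments of $n$ observations. We therefore perturb the *law of the covariance matrix*, and use a Wishart mixture of Gaussians as the null. Our passage from correlation moments to lower bounds follows [BBH+21].

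**Sum-of-squares algorithms.** Certified moment bounds come from [BBH+12, HL18, KSS18]. We use a block version of the sparse singular value studied in [DHPT24b]. Our pairwise certificate extends a folklore one recorded there as Fact 1.4. The use of Talagrand's theorem to transfer certificates from Gaussian to sub-Gaussian data is due to [DHPT24a]. Our recentering step adapts [CDG19].

### 1.5 Notation and organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $z^{\otimes2}=zz^\top$ for a vector $z$. Constants $c,C$ depend only on the fixed even integer $m$, and $C$ may change between lines. The notation $\tilde O$ hides powers of $\log(nKd)$.

Section 2 states the lower bounds. Section 3 gives the algorithm and compares the two sides. Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Negative results on statistical queries and low-degree tests

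### 2.1 Computational frameworks

We regard one task as a matrix in $\mathbb R^{d\times n}$.

**Definition 1.** Let $\eta\in(0,1]$. A law on $\mathbb R^{d\times n}$ is *admissible with mean $\theta$* if it is within total variation distance $\epsilon/2$ of a mixture of laws $\mathcal N(\theta,\Sigma)^{\otimes n}$ with $I\preceq\Sigma\preceq(1+\eta)I$.

Draw $K$ independent tasks from an admissible law, and couple each to a draw from the mixture. Given their covariances, the latter draws satisfy (1) with $h=0$. By a Chernoff bound, the two samples differ in at most $\epsilon K$ tasks with probability at least $1-e^{-\epsilon K/6}$. An admissible law therefore generates instances of the model in Section 1.1.

A *statistical query* is a function $\psi:\mathbb R^{d\times n}\to[0,1]$ of an entire task. If its mean is $p$, the oracle $\mathrm{VSTAT}(K)$ may return any number within $\max\{1/K,\sqrt{p(1-p)/K}\}$ of $p$ [FGR+17].

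A statistic of $K$ tasks has *task degree at most $D$* if it is a sum of functions that each depend on at most $D$ tasks and are square-integrable under the null. This is coordinate degree [Kun24] with tasks as coordinates. The class contains all polynomials of degree at most $D$ in the data.

### 2.2 Lower bounds

**Theorem 1.** *Fix an even $m\ge2$. There are $c,C>0$ with the following property. Let $\eta\in(0,1]$, let $s\ge1$, and let $D\ge2$ be even. Suppose*

$$
ns^4D\le cd,\qquad e^{-d/40}\le\epsilon\le c\Big(\frac\eta{s^2}\Big)^{m-1}d^{1-m/2},\qquad \chi:=CN\Big(\frac{ns^4D}d\Big)^m\le\frac12 . \tag{3}
$$

*Put $r=c\epsilon s/\sqrt n$. There are an admissible law $P_0$ with mean $0$ and admissible laws $P_v$ with mean $rv$, indexed by unit vectors $v$, such that the following hold.*

*(i) If $v$ is uniform on the sphere and $g$ has task degree at most $D$, then*

$$
\big|\mathbb E_v\mathbb E_{P_v^{\otimes K}}g-\mathbb E_{P_0^{\otimes K}}g\big|\le\sqrt{2\chi\operatorname{Var}_{P_0^{\otimes K}}(g)} .
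$$

*(ii) For every randomized estimator $\hat\theta$ making at most $J$ adaptive queries to $\mathrm{VSTAT}(K)$, there are a unit vector $v$ and a valid oracle for $P_v$ such that*

$$
\mathbb P\big(\|\hat\theta-rv\|<r/2\big)\le J(2\chi)^{D/2}+2/d .
$$

Along a sequence with $d\to\infty$, we call an error level *hard* if it is at most $r/2$ for such a family with $D\ge d^{\Omega(1)}$ and $\chi\le d^{-\Omega(1)}$. Achieving a smaller error then takes $2^{d^{\Omega(1)}}$ queries. It would also solve a testing problem on which all statistics of task degree $D$ have vanishing advantage.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and $A\ge1$. There are $a,c>0$, depending only on $(\gamma,A)$, such that the following holds. If $n\le d^{1-\gamma}$, $1\le N\le d^A$ and $e^{-d/40}\le\epsilon\le d^{-a}$, then the error*

$$
c\,\frac\epsilon{\sqrt n}\Big(\frac{d^{1-\gamma}}n\Big)^{1/4}
$$

*is hard, even with $\eta=d^{-A}$.*

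All clean tasks in these instances have mean $\theta^*$, so the same bounds apply to personalized estimation.

The construction rests on the following idea. Outlier tasks with variance of order $s^2$ along $v$ can conceal a mean shift of order $\epsilon s/\sqrt n$. They also add about $\epsilon s^{2j}$ to the $j$-th moment, across tasks, of the variance along $v$. A common clean covariance can compensate for $j=1$ by shrinking along $v$. It cannot compensate for $j=2$, because it has no spread to give up. A random covariance does have some spread, of order $\eta/\sqrt d$ in every direction. For small $\epsilon$, this is enough to compensate for every $j<m$.

**Remark 1.** Heterogeneity is essential to Corollary 1. Suppose the tasks are Gaussian with one covariance and $N\ge d^2\operatorname{polylog}(d/\epsilon)$. Applied to one difference of observations per task, [DKK+17, Theorem 3.3] efficiently estimates that covariance to error $O(\epsilon\log(1/\epsilon))$, with probability $9/10$. Lemma 7 below then gives error $\tilde O(\mathcal R^*)$ for every $n\ge2$. Corollary 1 shows that this fails even at $N=d^{100}$, once the covariances may differ by $d^{-100}$.

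## 3 Robust multi-task learning through certified reweighting

We assume that $\epsilon K$ is a positive integer. Otherwise we round $\epsilon K$ down, and use the pooled mean if the result is zero.

### 3.1 The algorithm

Let $\mathcal E$ be the set of degree-$(2m+4)$ pseudo-expectations in variables $w\in\mathbb R^K$ and $v\in\mathbb R^d$ that satisfy

$$
w_k^2=w_k,\qquad \sum_kw_k=\epsilon K,\qquad \|v\|^2=1 .
$$

That is, $\tilde{\mathbb E}\in\mathcal E$ is a linear functional on polynomials of degree at most $2m+4$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the constraints. Let

$$
\mathcal Q=\Big\{q\in[0,1]^K:\sum_k(1-q_k)\le\epsilon K\Big\}.
$$

Put $n'=\lfloor n/2\rfloor$. Let $Y_k\in\mathbb R^{n'\times d}$ have rows $(x^{(k)}_{2i}-x^{(k)}_{2i-1})/\sqrt2$, and set

$$
Z_k=Y_k^\top Y_k/n',\qquad y_k=n^{-1/2}\sum_ix_i^{(k)}.
$$

**Algorithm 1 (Certified reweighting).**

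1. Choose $\hat q\in\mathcal Q$ to minimize $\max_{\tilde{\mathbb E}\in\mathcal E}\tilde{\mathbb E}\sum_kq_kw_k\,v^\top\tilde Z_kv$. Set $\hat\Sigma=K^{-1}\sum_k\hat q_k\tilde Z_k$.
2. Let $\mu_0$ be the coordinate-wise median of the $\tilde y_k$, and let $T=\lceil\log_2(Kd)\rceil$.
3. For $t=0,\dots,T-1$, choose $q\in\mathcal Q$ to minimize $\lambda_{\max}\big(K^{-1}\sum_kq_k(\tilde y_k-\mu_t)^{\otimes2}-\hat\Sigma\big)$. Set $\mu_{t+1}=\mu_t+K^{-1}\sum_kq_k(\tilde y_k-\mu_t)$.
4. Return $\hat\theta=\mu_T/\sqrt n$.

Both objectives are convex in $q$ and are evaluated by semidefinite programs. With the usual convention that such programs are solved exactly, the running time is $(nKd)^{O(m)}$.

Step 1 controls the joint contribution of any $\epsilon K$ tasks in any one direction. When $n<d$, a clean $Z_k$ can have norm of order $d/n$. Clean tasks do not attain that norm in the same direction, and this is the source of the improvement over (2).

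### 3.2 Upper bounds

Define

$$
x_m=\sqrt{\frac dn}\,N^{-1/(2m)},\qquad 
\Lambda_m=x_m\Big[1+\Big(\frac K{d^m}\Big)^{1/(2m)}+\epsilon^{1/m}x_m\Big],\qquad 
\Lambda=\min\Big\{\frac1\epsilon,\sqrt{\frac dn},\Lambda_m\Big\}.
$$

**Theorem 2.** *Assume (1), $\epsilon\le1/25$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, simultaneously for all contaminations, Algorithm 1 satisfies*

$$
\|\hat\theta-\theta^*\|\le C\Big[\sqrt{\frac{d+\log(1/\delta)}{nK}}+\sqrt\epsilon\,h+\frac\epsilon{\sqrt n}\log(Kd)\sqrt{1+\Lambda}\Big].
$$

### 3.3 Optimality regions

**Corollary 2.**

*(i) With $m=2$, Algorithm 1 has error $\tilde O\big(\mathcal R^*+\frac\epsilon{\sqrt n}(d/n)^{1/4}\big)$. This is $\tilde O(\mathcal R^*)$ whenever $n\gtrsim\min\{d,N^2/d\}$.*

*(ii) Under the conditions of Corollary 1, if $n\le d^{-2\gamma}\min\{d,N^2/d\}$, then an error of order $d^{\gamma/4}\mathcal R^*$ is hard.*

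Figure 1 of [TLA26] includes an auxiliary curve $d\asymp K^2\epsilon^4/n$. Corollary 2 shows that for $N<d$ the shaded region extends to this curve. Uniformly in $\epsilon$, it extends no further. For $N>d$, the existing boundary $n\asymp d$ is sharp in the same sense.

**Corollary 3.** *Let $K=\lceil d^\kappa\rceil$ and $n=\lceil d^\nu\rceil$ for fixed $\kappa,\nu>0$, and let $m$ be even.*

*(i) If $\kappa\le m$ and $\nu\ge1-1/m$, then Algorithm 1 has error $\tilde O(\mathcal R^*)$ for all $\epsilon\le1/25$ and all $h$.*

*(ii) If $\kappa>m-1$ and $\nu<1-1/m$, then at $\epsilon=\sqrt{d/K}$ and $h=0$, the error $d^{\gamma'}\mathcal R^*$ is hard for some $\gamma'>0$.*

Part (i) also shows that the exponent $a$ in Corollary 1 must grow as $\gamma\to0$.

**Remark 2.** The two theorems also give matching rates below the thresholds. Let $m\ge4$, $N\ge1$, $K\le d^m$, $x_m\ge d^{\Omega(1)}$ and $\epsilon x_m^{m-1}\le d^{1-m/2}$. Then $\epsilon x_m^m\le x_m/d\le1$, so $\Lambda_m\le3x_m$. Up to logarithms, the last term in Theorem 2 is at most

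$$
\frac\epsilon{\sqrt n}\Big(\frac dn\Big)^{1/4}N^{-1/(4m)} .
$$

Theorem 1 with $\eta=1$, $s^2=x_md^{-\gamma}$ and $D=2\lceil d^\gamma\rceil$ matches this within a factor $O(d^{\gamma/2})$, for every small $\gamma>0$.

### 3.4 Empirical risk minimization

Consider the general model of [TLA26], with task risks $\mathcal L^{(k)}$, average risk $\mathcal L$ and a parameter ball $\Theta$ of constant radius. Assumptions 2, 3, 4 and 6 of that paper provide the following properties on $\Theta$:

- The risks are smooth and strongly convex, and the sample gradients are $O(1)$-sub-Gaussian.
- $K^{-1}\sum_k\|\nabla\mathcal L^{(k)}-\nabla\mathcal L\|^2\le h^2$ and $\|\nabla\mathcal L^{(k)}-\nabla\mathcal L\|\le h^{(k)}$.
- With probability $1-(nK)^{-\Omega(d)}$, all clean sample gradients are $(nKd)^{O(1)}$-Lipschitz in $\theta$.

Let $g(\theta)$ be the output of Algorithm 1 on the sample gradients at $\theta$. Let $g^{(k)}(\theta)$ be the projection of $g(\theta)$ onto the ball of radius $\lambda=C\sqrt{d\log(nKd)/n}$ around the empirical gradient of task $k$. This projection is the soft-thresholding step of [TLA26]. Constants here may also depend on those in the assumptions.

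**Corollary 4.** *Let $\epsilon\le1/25$ and $\mathcal R=\mathcal R^*+\epsilon\sqrt{\Lambda/n}$. With probability $1-(nK)^{-\Omega(d)}$, for all contaminations, all $\theta\in\Theta$ and all $k\in S$,*

$$
\|g(\theta)-\nabla\mathcal L(\theta)\|=\tilde O(\mathcal R),\qquad 
\|g^{(k)}(\theta)-\nabla\mathcal L^{(k)}(\theta)\|=\tilde O\big(\min\{\mathcal R+h^{(k)},\sqrt{d/n}\}\big).
$$

These are the two gradient bounds required by the descent analysis in [TLA26, Theorem 6]. Algorithm 1 can therefore replace Algorithms 2 and 3 of that paper, with $\mathcal R$ in place of (2).

## 4 Discussion

The two extra terms in (2) have different origins. The square-root term comes from screening task covariances in spectral norm, and can be removed. The fourth-root term is a barrier for statistical query and low-degree algorithms. It is produced by differences between tasks that neither $h$ nor $h^{(k)}$ measures.

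We have not determined the efficient rate for every choice of $(n,d,K,\epsilon)$. In particular, when $m<\kappa\le m+1$ with $m$ even, Corollary 3 only places the critical exponent between $1-1/m$ and $1-1/(m+2)$. Algorithm 1 also solves large semidefinite programs, and a spectral implementation would be needed for practical use.

## Appendix A. Technical details of Section 2

Assume (3) with $c$ sufficiently small. Then $d$ is large and $n\le d/16$. Set

$$
\epsilon_0=\epsilon/4,\qquad \eta_0=\eta/16,\qquad r_0=\sqrt n\,r=c\epsilon s\le1,\qquad b=ns^4,\qquad u=n^{-1/2}\mathbf 1_n .
$$

For $t\in\mathbb R^n$, put $t_u=\langle t,u\rangle$. We write $F_1\equiv F_2$ when two power series in $t$ agree in all degrees below $2m$.

We use the standard bounds for a $p\times p'$ standard Gaussian matrix with $p\ge p'$. Its largest singular value exceeds $\sqrt p+\sqrt{p'}+x$ with probability at most $e^{-x^2/2}$. Its smallest is below $\sqrt p-\sqrt{p'}-x$ with probability at most $e^{-x^2/2}$.

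### A.1 Two moment-matching lemmas

Let $\omega_0$ follow the $2m$-point Gauss–Hermite law. It is symmetric, takes $2m$ values, and shares all moments of order below $4m$ with $\mathcal N(0,1)$. Put $\bar\tau_j=m^{-1}\sum_{i=1}^mi^j$.

The first lemma builds outliers that cancel the mean shift. All their other low-order effects depend on a single quadratic form.

**Lemma 1.** *Let $\frac14I_n\preceq H\preceq4I_n$ and $Q(t)=t^\top Ht/2$. There is a finitely supported random vector $\zeta\in\mathbb R^n$ with $\|\zeta\|\le C\sqrt n$ and $\mathbb Ee^{\langle t,\zeta\rangle}\le Ce^{C\|t\|^2}$, such that*

$$
\epsilon_0\,\mathbb Ee^{s\langle t,\zeta\rangle}\equiv\epsilon_0\sum_{j\ge0}\bar\tau_js^{2j}\frac{Q^j}{j!}+e^{-r_0t_u}-1 .
$$

*Proof.* Let $\sigma_0$ be the law of $(\tau,\xi)$, where $\tau$ is uniform on $\{1,\dots,m\}$ and independent of $\omega_0$, and $\xi=\sqrt\tau\,\omega_0/2$.

The monomials $\tau^i\xi^j$ with $0\le i<m$ and $0\le j<2m$ are linearly independent on the support of $\sigma_0$. Indeed, for each value of $\tau$, a vanishing combination has $2m$ roots in $\xi$. Each of its coefficients, as a polynomial in $\tau$, therefore has $m$ roots.

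Hence there is a signed measure $\sigma_1$ on the same support with

$$
\int\xi^j\,d\sigma_1=(-r_0/s)^j/\epsilon_0\qquad(1\le j<2m),
$$

under which all the other monomials above, including $1$, integrate to zero. This linear system depends only on $m$, and its right side is bounded by $4c$. For small $c$, $\sigma_0+\sigma_1$ is therefore a probability measure.

Draw $(\tau,\xi)$ from $\sigma_0+\sigma_1$. Independently, let $\omega$ have $n$ i.i.d. coordinates distributed as $\omega_0$. With $H_1=H-uu^\top/4\succeq0$, set

$$
\zeta=\sqrt\tau\,H_1^{1/2}\omega+\xi u .
$$

The two bounds on $\zeta$ follow from boundedness and Hoeffding's lemma. Since $\omega$ has Gaussian moments through the relevant order,

$$
\mathbb Ee^{\langle t,\zeta\rangle}\equiv\int\exp\big(\tau\,t^\top H_1t/2+\xi t_u\big)\,d(\sigma_0+\sigma_1).
$$

Below degree $2m$, the measure $\sigma_0$ contributes $\int\exp(\tau t^\top H_1t/2+\tau t_u^2/8)\,d\sigma_0=\sum_j\bar\tau_jQ^j/j!$. The measure $\sigma_1$ contributes $(e^{-r_0t_u/s}-1)/\epsilon_0$. Replace $t$ by $st$ and multiply by $\epsilon_0$. ∎

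The second lemma builds the perturbation of the clean covariances.

**Lemma 2.** *There is a probability law $\pi=p\,\delta_0+(1+\phi)\,\mathcal N(0,I_d)$, with $p\ge0$ and $|\phi|\le1$, such that*

$$
\mathbb E_{\beta\sim\pi}e^{\langle z,\beta\rangle}=e^{\|z\|^2/2}\sum_{j\ge0}M_j\frac{(\|z\|^2/2)^j}{j!},
$$

*where $M_0=1$ and*

$$
(1-\epsilon_0)M_j\eta_0^j=-\epsilon_0\bar\tau_js^{2j}\quad(1\le j<m),\qquad |M_j|\eta_0^j\le C\epsilon s^{2m}16^{-j}\quad(j\ge m).
$$

*Proof.* Put $E=\epsilon(s^2/\eta)^{m-1}$ and $T_0=0$. For $1\le j<m$, put $T_j=\frac{\epsilon_0}{1-\epsilon_0}\bar\tau_j(s^2/\eta_0)^j$. Then $T_j\le CE$. Take $p=T_{m-1}$.

For $a=0,\dots,m-1$, define

$$
\phi_a(\beta)=\Big(1-\frac{\mathrm ia}{\sqrt d}\Big)^{d/2}\exp\Big(\frac{\mathrm ia\|\beta\|^2}{2\sqrt d}\Big),\qquad \lambda_a=\frac{\mathrm ia}{\sqrt d-\mathrm ia}.
$$

We have $|\phi_a|=(1+a^2/d)^{d/4}\le e^{m^2/4}$. A Gaussian integral gives

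$$
\mathbb E_{\beta\sim\mathcal N(0,I)}\big[\phi_a(\beta)e^{\langle z,\beta\rangle}\big]=e^{(1+\lambda_a)\|z\|^2/2}.
$$

Choose complex numbers $\alpha_a$ solving

$$
\sum_a\alpha_a\lambda_a^j=-T_j-(-1)^jp\qquad(0\le j<m).
$$

Because $m-1$ is odd, the right side vanishes for $j=m-1$. Multiplying equation $j$ by $d^{j/2}$ gives a Vandermonde system with right side $O(Ed^{m/2-1})$. Its nodes $\sqrt d\lambda_a$ converge to the distinct points $\mathrm ia$, so its inverse is bounded for large $d$. By (3),

$$
\sum_a|\alpha_a|\le CEd^{m/2-1}\le Cc .
$$

Thus $\phi=\operatorname{Re}\sum_a\alpha_a\phi_a$ satisfies $|\phi|\le1$ for small $c$.

The measure $\pi$ is nonnegative and has the stated expansion, with

$$
M_j=\mathbf 1\{j=0\}+(-1)^jp+\operatorname{Re}\sum_a\alpha_a\lambda_a^j .
$$

So $M_0=1$, which makes $\pi$ a probability law, and $M_j=-T_j$ for $1\le j<m$. For $j\ge m$, the bound $|\lambda_a|\le m/\sqrt d\le1$ gives $|M_j|\le CE$. Finally, $E\eta_0^j\le\epsilon s^{2m}16^{-j}$ because $\eta\le1\le s$. ∎

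### A.2 The hard instance

Let $U,G\in\mathbb R^{d\times n}$ and $B_0\in\mathbb R^{d\times d}$ be independent standard Gaussian matrices. Consider

$$
X=\theta\mathbf 1_n^\top+\sqrt{\eta_0/d}\;BU+G, \tag{4}
$$

where $B$ is independent of $(U,G)$. Given $B$, the columns of $X$ are i.i.d. $\mathcal N(\theta,I+\eta_0BB^\top/d)$. This covariance lies between $I$ and $(1+\eta)I$ whenever $\|B\|\le3\sqrt d$.

Define $P_0$ by taking $\theta=0$ and $B=B_0$. Define $P'_v$ by taking

$$
\theta=rv,\qquad B=(I-vv^\top)B_0+v\beta^\top,
$$

with an independent $\beta\sim\pi$. In both cases $\mathbb P(\|B\|>3\sqrt d)\le3e^{-d/2}$. For $P'_v$, this uses $1+\phi\le2$ and the fact that $\|B\|\le\|B_0\|$ when $\beta=0$.

Now condition on $U$, and put $H=U^\top U/d$ and $\Gamma=I+\eta_0H$. Under $P_0$, the rows of $X$ are i.i.d. $\mathcal N(0,\Gamma)$. Under $P'_v$, the matrix $(I-vv^\top)X$ has its null law and is independent of

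$$
y=X^\top v=r_0u+\sqrt{\eta_0/d}\;U^\top\beta+G^\top v .
$$

Call $U$ *good* if $\frac14I\preceq H\preceq4I$. This fails with probability at most $2e^{-d/32}$.

We define $P_v$ conditionally on $U$.

- If $U$ is not good, use the conditional law of $P_0$.
- If $U$ is good, use the conditional law of $P'_v$ with probability $1-\epsilon_0$. With the remaining probability, draw $(I-vv^\top)X$ from its null law. Then independently set $y=r_0u+s\zeta+\mathcal N(0,\Gamma)$, with $\zeta$ from Lemma 1.

Since $\epsilon_0+2e^{-d/32}+3e^{-d/2}\le\epsilon/2$, both $P_0$ and $P_v$ are admissible.

We prove the lower bounds even when $U$ is revealed with each task. Let $L_v(X,U)$ be the likelihood ratio of $P_v$ to $P_0$ in this larger experiment. Let $f(v,v')=\mathbb E_0[L_vL_{v'}]-1$.

### A.3 The correlation bound

**Lemma 3.** *With $\rho=|\langle v,v'\rangle|$, we have $|f(v,v')|\le C\epsilon^2(b\rho^2)^me^{Cb\rho^2}$.*

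*Proof.* Since $L_v=1$ when $U$ is not good, it suffices to prove the bound conditionally on a good $U$.

The ratio $L_v$ is then the density of $y$ relative to $\mathcal N(0,\Gamma)$. It is square-integrable. Indeed, before the shift by $r_0u$, the clean component has bounded relative density, and the outlier component is a finite mixture of translates of $\mathcal N(0,\Gamma)$.

*Step 1: matching moments.* Let $F(t)=e^{-t^\top\Gamma t/2}\,\mathbb Ee^{\langle t,y\rangle}$. By construction, $F=e^{r_0t_u}\Phi$, where

$$
\Phi=(1-\epsilon_0)\sum_{j\ge0}M_j\eta_0^j\frac{Q^j}{j!}+\epsilon_0\,\mathbb Ee^{s\langle t,\zeta\rangle}.
$$

Lemmas 1 and 2 give $\Phi\equiv e^{-r_0t_u}$. Write $[\,\cdot\,]_+$ for the part of a series of degree at least $2m$. Then $F-1=e^{r_0t_u}R$, where

$$
R=(1-\epsilon_0)\sum_{j\ge m}M_j\eta_0^j\frac{Q^j}{j!}+\epsilon_0\big[\mathbb Ee^{s\langle t,\zeta\rangle}\big]_+-\big[e^{-r_0t_u}\big]_+ . \tag{5}
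$$

*Step 2: a norm on power series.* For a series $W$, write $W(\Gamma^{-1/2}z)=\sum_\alpha W_\alpha z^\alpha$ in multi-index notation. For $x\ge0$, set

$$
\|W\|_x^2=\sum_\alpha\alpha!\,W_\alpha^2\,x^{|\alpha|}.
$$

Homogeneous parts of different degrees are orthogonal in this norm.

The numbers $\sqrt{\alpha!}\,F_\alpha$ are the normalized Hermite coefficients of $L_v$, viewed as a function of $\Gamma^{-1/2}y$. Under the null, $\Gamma^{-1/2}X^\top v$ and $\Gamma^{-1/2}X^\top v'$ are standard Gaussian vectors with correlation $\langle v,v'\rangle$. Mehler's formula therefore gives

$$
\big|\mathbb E_0[L_vL_{v'}\mid U]-1\big|\le\|F-1\|_\rho^2 .
$$

We need two properties of the norm.

**(a)** $\|W_1W_2\|_x\le\|W_1\|_{2x}\|W_2\|_{2x}$. To see this, apply Cauchy–Schwarz to each coefficient of the product, using $\sum_{\alpha'\le\alpha}\binom\alpha{\alpha'}=2^{|\alpha|}$.

**(b)** If $b'\ge1$ and $\|W\|_x^2\le Ce^{Cb'x^2}$ on $[0,2]$, then $\|[W]_+\|_x^2\le C'(b'x^2)^me^{Cb'x^2}$ on $[0,2]$. This is immediate for $x\ge x_0:=(b')^{-1/2}$. For $x<x_0$, use $\|[W]_+\|_x^2\le(x/x_0)^{2m}\|W\|_{x_0}^2$.

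*Step 3: the three terms of (5).* Let $0\le x\le2$.

For the first term, use orthogonal invariance of the norm to diagonalize $\bar H=\Gamma^{-1/2}H\Gamma^{-1/2}\preceq4I$. The identity $\sum_j\binom{2j}j(z/4)^j=(1-z)^{-1/2}$ gives

$$
\|e^{Q/16}\|_x^2=\det\big(I-x^2\bar H^2/256\big)^{-1/2}\le(1-x^2/16)^{-n/2}\le e^{nx^2}.
$$

By Lemma 2 and (b), the first term has squared norm at most

$$
C\epsilon^2s^{4m}\big\|[e^{Q/16}]_+\big\|_x^2\le C\epsilon^2(bx^2)^me^{Cbx^2}.
$$

For the second term, let $\zeta'$ be an independent copy of $\zeta$. Expanding the exponential, and then applying Lemma 1 conditionally on $\zeta'$, gives

$$
\big\|\mathbb Ee^{s\langle t,\zeta\rangle}\big\|_x^2=\mathbb E\exp\big(xs^2\zeta^\top\Gamma^{-1}\zeta'\big)\le Ce^{Cbx^2}.
$$

By (b), the second term obeys the same bound as the first.

The third term has squared norm at most $\sum_{j\ge2m}(r_0^2x)^j/j!\le Cr_0^{4m}x^{2m}\le C\epsilon^2(bx^2)^m$.

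Finally, $\|e^{r_0t_u}\|_{2\rho}^2\le e^2$. Property (a) gives $\|F-1\|_\rho^2\le e^2\|R\|_{2\rho}^2$, which proves the lemma. ∎

### A.4 Proof of Theorem 1

Let $v,v'$ be independent and uniform on the sphere. The even moments of $\langle v,v'\rangle$ are at most those of $\mathcal N(0,1/d)$. Hence $\mathbb E\rho^{4mD}\le(4mD/d)^{2mD}$. Also $\mathbb Ee^{2CbD\rho^2}\le2$, since $bD\le cd$. Lemma 3 and Cauchy–Schwarz yield

$$
(\mathbb E|f|^D)^{1/D}\le C\epsilon^2(bD/d)^m=\chi/K. \tag{6}
$$

This fixes the constant in the definition of $\chi$.

*Part (i).* The likelihood ratio of the $K$ tasks is

$$
\mathbb E_v\prod_kL_v(X_k,U_k)=\sum_{I\subseteq[K]}\mathbb E_v\prod_{k\in I}\big(L_v(X_k,U_k)-1\big).
$$

The summands are orthogonal under the null, and summand $I$ has squared norm $\mathbb Ef^{|I|}$. Those with $|I|>D$ are orthogonal to $g$. By (6), the remaining nonconstant summands have total squared norm

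$$
\sum_{j=1}^D\binom Kj\mathbb Ef^j\le\sum_{j=1}^D\chi^j\le2\chi .
$$

Cauchy–Schwarz proves (i).

*Part (ii).* Fix a query $\psi$, with means $p_0$ under $P_0$ and $p_v$ under $P_v$. Put $\sigma^2=p_0(1-p_0)\ge\operatorname{Var}_0\psi$. By Cauchy–Schwarz on $D$ independent tasks,

$$
\mathbb E_v(p_v-p_0)^D=\big\langle\mathbb E_v(L_v-1)^{\otimes D},(\psi-p_0)^{\otimes D}\big\rangle\le(\mathbb Ef^D)^{1/2}\sigma^D\le(\chi\sigma^2/K)^{D/2}.
$$

So, outside a set of $v$ of measure $(2\chi)^{D/2}$, the difference $z=|p_v-p_0|$ satisfies

$$
z^2\le\frac{\sigma^2}{2K}\le\frac{p_v(1-p_v)+z}{2K}\le\frac{\max\{p_v(1-p_v),z\}}K .
$$

For such $v$, the number $p_0$ is a valid answer.

Let the oracle answer $p_0$ whenever that is valid, and $p_v$ otherwise. Fix the estimator's randomness and consider its run on null answers. The actual run agrees with this one outside a set of $v$ of measure $J(2\chi)^{D/2}$.

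The output of the null run does not depend on $v$. It can be within $r/2$ of $rv$ only if its direction has squared inner product greater than $3/4$ with $v$. By Markov's inequality, this has probability at most $2/d$. Averaging over the estimator's randomness and choosing a worst $v$ proves (ii). ∎

### A.5 Proof of Corollary 1

Choose an even $m>2A/\gamma$. Set $a=(A+1)m$, $s^4=d^{1-\gamma}/n$ and $D=2\lceil d^{\gamma/2}\rceil$. Then $ns^4D/d\le4d^{-\gamma/2}$ and $\chi\le Cd^{A-m\gamma/2}$. Since $\eta/s^2\ge d^{-A-1/2}$, we also have $(\eta/s^2)^{m-1}d^{1-m/2}\ge d^{1-a}$. Thus (3) holds for large $d$, and Theorem 1 applies. ∎

## Appendix B. Technical details of Section 3

Put $\ell=\log(Kd)$, $\mu=\sqrt n\,\theta^*$ and $\bar\Sigma=K^{-1}\sum_k\Sigma^{(k)}\preceq2I$. By shrinking $S$, we may assume $|S^c|=\epsilon K$.

For $Y=(Y_1,\dots,Y_K)$, define

$$
\Psi(Y)^2=\max_{\tilde{\mathbb E}\in\mathcal E}\tilde{\mathbb E}\sum_kw_k\|Y_kv\|^2 .
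$$

Modulo the constraints, $w_k$, $1-w_k$ and $w_kw_l$ are squares. Consequently $W_k=\tilde{\mathbb E}[w_kvv^\top]$ satisfies $0\preceq W_k\preceq\tilde{\mathbb E}[vv^\top]$, and the last matrix has trace one. It follows that $\Psi(Y)=\max_{\tilde{\mathbb E}}(\sum_k\|Y_kW_k^{1/2}\|_F^2)^{1/2}$ is a seminorm, with $\Psi(Y)\le\|Y\|_F$.

### B.1 Certificates for Gaussian data

**Lemma 4.** *If $G_1,\dots,G_K\in\mathbb R^{n'\times d}$ are independent standard Gaussian matrices, then*

$$
\mathbb E\Psi(G)^2\le Cd+C\ell^2\,\epsilon Kn\,(1+\Lambda).
$$

*Proof.* We treat the three terms in the definition of $\Lambda$ in turn.

*The term $1/\epsilon$.* We have $\Psi(G)^2\le\|\sum_kG_k^\top G_k\|$, whose mean is at most $C(d+Kn)$.

*The term $\sqrt{d/n}$.* Let $a=\max_k\|G_k\|^2$ and $b=\max_{k\ne l}\|G_kG_l^\top\|$. Put

$$
z=\sum_kw_kG_k^\top G_kv,\qquad F=\langle v,z\rangle=\sum_kw_k\|G_kv\|^2 .
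$$

The following quadratic forms in $v$ are nonnegative, and hence are sums of squares:

$$
a\|G_kv\|^2-\|G_k^\top G_kv\|^2,\qquad 
\frac b2\big(\|G_kv\|^2+\|G_lv\|^2\big)-(G_kv)^\top G_kG_l^\top(G_lv)\quad(k\ne l).
$$

Multiply them by $w_k$ and $w_kw_l$ respectively, and sum. This gives $\tilde{\mathbb E}\|z\|^2\le(a+\epsilon Kb)\tilde{\mathbb E}F$. Cauchy–Schwarz for $\tilde{\mathbb E}$ gives $(\tilde{\mathbb E}F)^2\le\tilde{\mathbb E}\|z\|^2$. Hence $\Psi(G)^2\le a+\epsilon Kb$.

Given $G_l$, the matrix $G_kG_l^\top$ is distributed as an $n'\times n'$ standard Gaussian matrix times $(G_lG_l^\top)^{1/2}$. The Gaussian norm bounds and a union bound give

$$
\mathbb Ea\le C(d+n+\ell),\qquad \mathbb Eb\le C\sqrt{(d+n+\ell)(n+\ell)}\le C\ell n\big(1+\sqrt{d/n}\big).
$$

This proves the claim for the second term. It also proves the whole lemma when $n>d$.

*The term $\Lambda_m$, for $n\le d$.* Let $\Delta_k=G_k^\top G_k/n'-I$ and

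$$
M=\max_{\tilde{\mathbb E}\in\mathcal E}\tilde{\mathbb E}\sum_k(v^\top\Delta_kv)^m .
$$

For $t>0$, the univariate polynomial $t+x^m/t^{m-1}-x$ is nonnegative, so it is a sum of squares. Substitute $x=v^\top\Delta_kv$, multiply by $w_k$, and sum over $k$. Using $\tilde{\mathbb E}[(1-w_k)(v^\top\Delta_kv)^m]\ge0$, we obtain

$$
\Psi(G)^2/n'\le\epsilon K(1+t)+M/t^{m-1}. \tag{7}
$$

It remains to bound $\mathbb EM$. Choose $R=C\ell d/n$ so that $\mathbb P(\|\Delta_k\|>R)\le K^{-2}$ and $\mathbb E\|\Delta_k\|^{2m}\le R^{2m}$. Using Kronecker powers, set

$$
A_k=\Delta_k^{\otimes m}\mathbf 1\{\|\Delta_k\|\le R\},\qquad \Pi=\tilde{\mathbb E}\,(vv^\top)^{\otimes m}.
$$

The matrix $\Pi$ is positive semidefinite with trace one, and $\tilde{\mathbb E}(v^\top\Delta_kv)^m=\langle\Delta_k^{\otimes m},\Pi\rangle$. By Cauchy–Schwarz, replacing each $\Delta_k^{\otimes m}$ by $A_k$ changes $\mathbb EM$ by at most $R^m$.

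For independent symmetric matrices $X_k$, [Tro12, Lemma 3.4] states that

$$
\mathbb E\operatorname{tr}\exp\sum_kX_k\le\operatorname{tr}\exp\sum_k\log\mathbb Ee^{X_k}.
$$

For $0<\lambda\le R^{-m}$, we have $\log\mathbb Ee^{\lambda A_1}\preceq\lambda\mathbb EA_1+\lambda^2\mathbb EA_1^2$. Apply the cited inequality with one additional deterministic summand, and use Jensen's inequality. The result is

$$
\mathbb E\,\lambda_{\max}\Big(\sum_kA_k-K\mathbb EA_1-\lambda K\mathbb EA_1^2\Big)\le\frac{m\log d}\lambda .
$$

The polynomials $\langle\mathbb EA_1,(vv^\top)^{\otimes m}\rangle$ and $\langle\mathbb EA_1^2,(vv^\top)^{\otimes m}\rangle$ are homogeneous and rotation invariant. They are therefore multiples of $\|v\|^{2m}$, and their pseudo-expectations equal their values at the first basis vector $e_1$. Every entry of $\Delta_1$ has $L^{2m}$ norm at most $C/\sqrt n$, so

$$
\langle\mathbb EA_1,\Pi\rangle\le\mathbb E(e_1^\top\Delta_1e_1)^m\le Cn^{-m/2},\qquad 
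\langle\mathbb EA_1^2,\Pi\rangle\le\mathbb E\|\Delta_1e_1\|^{2m}\le C(d/n)^m .
$$

Taking $\lambda=\min\{R^{-m},K^{-1/2}(d/n)^{-m/2}\}$ gives

$$
\mathbb EM\le C\big[Kn^{-m/2}+\ell\sqrt K(d/n)^{m/2}+\ell R^m\big].
$$

Now take expectations in (7) with

$$
t=\Big(\frac{\mathbb EM}{\epsilon K}\Big)^{1/m}\le C\ell^2\epsilon^{-1/m}\Big[n^{-1/2}+\sqrt{\frac dn}\,K^{-1/(2m)}+\frac dn\,K^{-1/m}\Big]=C\ell^2\Lambda_m .
$$

This completes the proof. ∎

### B.2 Regularity of the clean data

Put $d_\delta=d+\log(1/\delta)$ and

$$
\begin{aligned}
\delta_0&=C\big[\sqrt{d_\delta/K}+d_\delta/K+\epsilon\ell^2(1+\Lambda)\big],\\
\delta_1&=C\big[\sqrt{d_\delta/K}+\epsilon\sqrt\ell+\sqrt{\epsilon n}\,h\big],\\
\delta_2&=C\big[\sqrt{d_\delta/K}+d_\delta/K+\epsilon\ell+nh^2\big].
\end{aligned}
$$

**Lemma 5.** *With probability at least $1-\delta$, the data before contamination satisfy*

$$
\frac{\Psi(Y)^2}{n'K}+\Big\|\frac1K\sum_kZ_k-\bar\Sigma\Big\|\le\delta_0 . \tag{8}
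$$

*On the same event, every $p\in[0,1]^K$ with $\sum_k(1-p_k)\le2\epsilon K$ satisfies*

$$
\Big\|\frac1K\sum_kp_k(y_k-\mu)\Big\|\le\delta_1,\qquad \Big\|\frac1K\sum_kp_k(y_k-\mu)^{\otimes2}-\bar\Sigma\Big\|\le\delta_2 . \tag{9}
$$

*Proof.* We use the tail form of Talagrand's comparison theorem [LMPV17, Theorem 4.1]. Suppose a random vector $Y$ satisfies $\mathbb Ee^{\langle t,Y\rangle}\le e^{\|t\|^2}$, and $\mathcal T$ is a symmetric subset of the unit ball. Then, with probability at least $1-2e^{-x}$,

$$
\sup_{t\in\mathcal T}\langle t,Y\rangle\le C\Big(\mathbb E\sup_{t\in\mathcal T}\langle t,G\rangle+\sqrt x\Big),
$$

where $G$ is standard Gaussian.

Our array $Y$ satisfies the hypothesis, by (1) and independence. A seminorm bounded by $\|\cdot\|_F$ is the support function of such a set $\mathcal T$. Lemma 4 therefore bounds the first term of (8). The second term is bounded by Bernstein's inequality on a $1/4$-net of the sphere.

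For (9), write $y_k-\mu=\xi_k+b_k$, where $b_k=\sqrt n(\theta^{(k)*}-\theta^*)$. Then $\sum_kb_k=0$ and $K^{-1}\sum_k\|b_k\|^2\le nh^2$. The $\xi_k$ are independent, centered and $O(1)$-sub-Gaussian, with covariances $\Sigma^{(k)}$.

Hoeffding's and Bernstein's inequalities on the same net give

$$
\Big\|\frac1K\sum_k\xi_k\Big\|\le C\sqrt{\frac{d_\delta}K},\qquad 
\Big\|\frac1K\sum_k\xi_kb_k^\top\Big\|\le C\sqrt{\frac{nh^2d_\delta}K},\qquad 
\Big\|\frac1K\sum_k\xi_k^{\otimes2}-\bar\Sigma\Big\|\le C\Big(\sqrt{\frac{d_\delta}K}+\frac{d_\delta}K\Big).
$$

These prove (9) for $p=\mathbf 1$.

A further union bound gives $\|\sum_{k\in I}\xi_k^{\otimes2}\|\le C(d_\delta+\epsilon K\ell)$ for all sets $I$ with $|I|\le2\epsilon K$. The vector $\mathbf 1-p$ is a convex combination of indicators of such sets. Hence

$$
\Big\|\frac1K\sum_k(1-p_k)(y_k-\mu)^{\otimes2}\Big\|\le\delta_3:=C\big(d_\delta/K+\epsilon\ell+nh^2\big).
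$$

By Cauchy–Schwarz, $\|K^{-1}\sum_k(1-p_k)(y_k-\mu)\|\le\sqrt{2\epsilon\delta_3}$. Subtracting these two sums from the full sums proves (9). ∎

**Remark 3.** The first bound in (9) shows that $\mathcal R^*$ is attainable without a time constraint, by the resilience argument of [SCV18]. Choose $\mu'$ and a set $S'$ of size $(1-\epsilon)K$ to minimize

$$
\max\Big\{\Big\|\frac1K\sum_{k\in I}(\tilde y_k-\mu')\Big\|:I\subseteq S',\ |I|\ge(1-2\epsilon)K\Big\}.
$$

The pair $(\mu,S)$ has value at most $\delta_1$. Taking $I=S\cap S'$ gives $(1-2\epsilon)\|\mu'-\mu\|\le2\delta_1$.

### B.3 Proof of Theorem 2

The next two lemmas are deterministic, so they hold for every contamination.

**Lemma 6.** *If (8) holds, then Step 1 returns $\hat\Sigma$ with $\|\hat\Sigma-\bar\Sigma\|\le2\delta_0$.*

*Proof.* Put $V=\Psi(Y)^2/n'$. The feasible point $q=\mathbf 1_S$ has objective value at most $V$, and therefore so does $\hat q$.

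For any set $I$ of size $\epsilon K$ and any unit vector $v$, evaluation at $(\mathbf 1_I,v)$ belongs to $\mathcal E$. Thus

$$
\Big\|\sum_{k\notin S}\hat q_k\tilde Z_k\Big\|\le V,\qquad \Big\|\sum_{k\in I}Z_k\Big\|\le V\quad\text{whenever }|I|\le\epsilon K .
$$

Let $p_k=\hat q_k\mathbf 1\{k\in S\}$. Then $\sum_k(1-p_k)\le2\epsilon K$, so $\|\sum_k(1-p_k)Z_k\|\le2V$. The matrix

$$
K\hat\Sigma-\sum_kZ_k=\sum_{k\notin S}\hat q_k\tilde Z_k-\sum_k(1-p_k)Z_k
$$

is a difference of positive semidefinite matrices, so its norm is at most $2V$. Apply (8). ∎

**Lemma 7.** *Suppose (9) holds and $\hat\Sigma$ is any symmetric matrix with $\|\hat\Sigma-\bar\Sigma\|\le a$. Then Steps 2 and 3 give*

$$
\|\mu_T-\mu\|\le C\big(\delta_1+\epsilon+\sqrt{\epsilon(\delta_2+a)}\big).
$$

*Proof.* Let $z_t=\|\mu_t-\mu\|$. Expanding around $\mu$ and using (9), every $p$ as in Lemma 5 satisfies

$$
\Big\|\frac1K\sum_kp_k(y_k-\mu_t)^{\otimes2}-\hat\Sigma\Big\|\le\tau:=\delta_2+a+\delta_1^2+2z_t^2 . \tag{10}
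$$

Taking $p=\mathbf 1_S$ shows that the optimal value in Step 3 is at most $\tau$.

Let $q$ be the minimizer, and put $p_k=q_k\mathbf 1\{k\in S\}$. Subtracting the clean contribution by (10) gives

$$
\frac1K\sum_{k\notin S}q_k(\tilde y_k-\mu_t)^{\otimes2}\preceq2\tau I .
$$

By Cauchy–Schwarz, $\|K^{-1}\sum_{k\notin S}q_k(\tilde y_k-\mu_t)\|\le\sqrt{2\epsilon\tau}$. Moreover,

$$
\mu_{t+1}-\mu=\Big(1-\frac1K\sum_kp_k\Big)(\mu_t-\mu)+\frac1K\sum_kp_k(y_k-\mu)+\frac1K\sum_{k\notin S}q_k(\tilde y_k-\mu_t).
$$

Therefore

$$
z_{t+1}\le(2\epsilon+2\sqrt\epsilon)z_t+2\delta_1+\sqrt{2\epsilon(\delta_2+a)},
$$

and $2\epsilon+2\sqrt\epsilon\le1/2$.

In each coordinate, at least $K/4$ clean tasks are at least as far from $\mu$ as the median is. So

$$
z_0^2\le\frac4K\sum_k\|y_k-\mu\|^2\le4d(2+\delta_2).
$$

Since $2^{-T}\le1/(Kd)\le\epsilon/d$, iterating the recursion proves the lemma. ∎

To prove Theorem 2, work on the event of Lemma 5. Apply Lemma 6, and then Lemma 7 with $a=2\delta_0$. Use $(\epsilon\sqrt{d_\delta/K})^{1/2}\le\epsilon+\sqrt{d_\delta/K}$, and divide by $\sqrt n$. ∎

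### B.4 Proofs of Corollaries 2–4

We use the identity $\mathcal R^*=\frac\epsilon{\sqrt n}\big(1+\sqrt{d/N}\big)+\sqrt\epsilon h$.

*Proof of Corollary 2.* For (i), use $\Lambda\le\sqrt{d/n}$. The condition $(d/n)^{1/4}\lesssim\max\{1,\sqrt{d/N}\}$ is equivalent to $n\gtrsim\min\{d,N^2/d\}$.

For (ii), the hypothesis gives $(d^{1-\gamma}/n)^{1/4}\ge d^{\gamma/4}\max\{1,\sqrt{d/N}\}$. Apply Corollary 1, in which $h=0$. ∎

*Proof of Corollary 3.* In (i), we have $K\le d^m$ and $x_m\le(d/N)^{1/(2m)}$. Thus $\Lambda_m\le2x_m+x_m^2\le3(1+d/N)$, and Theorem 2 applies.

In (ii), we have $N=d$ and $\mathcal R^*=2\epsilon/\sqrt n$. Choose $\gamma>0$ with

$$
5\gamma<1-1/m-\nu,\qquad 4\gamma(m-1)<\kappa-m+1 .
$$

Take $\eta=1$, $s=d^\gamma$ and $D=2\lceil d^\gamma\rceil$. The first inequality gives $ns^4D/d\le d^{-1/m-\Omega(1)}$, and hence $\chi\le d^{-\Omega(1)}$. The second gives the upper bound on $\epsilon$ in (3) for large $d$. Theorem 1 proves the claim with $\gamma'=\gamma/2$. ∎

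*Proof of Corollary 4.* Algorithm 1 is scale equivariant, so we may rescale the gradients to satisfy (1).

Take a net of $\Theta$ with mesh $(nKd)^{-C'}$. Its logarithmic size is $O(d\log(nKd))$. Apply Lemma 5 at every net point, with $\log(1/\delta)$ a large multiple of $d\log(nKd)$.

Let $\theta'$ be the net point nearest to $\theta$. For large $C'$, on the Lipschitz event, each clean sample gradient changes by at most $(nKd)^{-2}$ between $\theta'$ and $\theta$. Recall that $\Psi\le\|\cdot\|_F$ and that $\delta_0,\delta_1,\delta_2\ge K^{-1/2}$. It follows that the gradients at $\theta$ satisfy (8) and (9) with larger constants, using the values of $\mu$ and $\bar\Sigma$ at $\theta'$.

Lemmas 6 and 7 give $\|g(\theta)-\nabla\mathcal L(\theta')\|=\tilde O(\mathcal R)$. Smoothness allows us to replace $\theta'$ by $\theta$.

The same net and a sub-Gaussian tail bound show that $\nabla\mathcal L^{(k)}(\theta)$ lies in the ball defining $g^{(k)}(\theta)$, for all $k\in S$ and $\theta\in\Theta$. Projection onto that ball cannot increase the distance to this point. Thus

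$$
\|g^{(k)}(\theta)-\nabla\mathcal L^{(k)}(\theta)\|\le\min\big\{\|g(\theta)-\nabla\mathcal L(\theta)\|+h^{(k)},\,2\lambda\big\},
$$

which is the second claim. ∎
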